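# Capacity Bounds for PAPR-Constrained Bandlimited Gaussian Channels From an Exactly Solvable Waveform Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real low-pass Gaussian channel under an average power constraint and a continuous-time peak-to-average-power-ratio (PAPR) constraint $r$, and write its capacity as $W\log_2(1+\eta\,\mathrm{SNR})$. We introduce an ensemble of bounded trigonometric polynomials whose normalizing constant and amplitude distribution can be computed exactly. It gives an explicit lower bound on $\eta$ for every $r$ and every SNR. For $r\le5.26$ we obtain $\eta\ge0.1596\,r$. In the peak-limited case this is 5.5 dB above the bound of Wang, Zhou and Zhang, and it exceeds the numerical value $0.15\,r$ of Peleg and Shamai. With a sharpened upper bound, the high-SNR gap is below 1.48 dB for all $r$, 0.29 dB at $r=6$, and 0.04 dB at $r=14$. Finally, when first the SNR and then $r$ tend to infinity, we prove the exact law $1-\eta\sim\frac{2}{\sqrt3}e^{-r/2}$.

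## I. Introduction

The bandlimited Gaussian channel (BLGC) of Shannon [1] is $Y(t)=X(t)+Z(t)$. The real input $X(t)$ has spectrum in $[-W,W]$, and $Z(t)$ is Gaussian noise, white on that band, with power $N_0W$. A PAPR constraint $r>0$ requires

$$\lim_{T\to\infty}\frac1{2T}\,\mathbf E\int_{-T}^TX^2(t)\,dt\le P,\qquad X^2(t)\le rP\ \text{ for all }t. \tag{1}$$

With $\mathrm{SNR}=P/(N_0W)$, the pre-SNR factor $\eta$ of this PAPR-BLGC is defined by

$$C=W\log_2\big(1+\eta(\mathrm{SNR},r)\,\mathrm{SNR}\big)\ \text{ bits/second}.$$

We put $\bar\eta(r)=\limsup_{\mathrm{SNR}\to\infty}\eta(\mathrm{SNR},r)$. For $r\le1$ only the peak constraint matters.

In that peak-limited case Shannon showed that $\eta\ge0.0317\,r$ and $\bar\eta\le2r/(\pi e)\approx0.2342\,r$. Shamai [2] raised the first constant to $0.0361$. Wang, Zhou and Zhang [3] treated all $r$ by pulse amplitude modulation with independent symbols and optimized pulses. Their peak-limited constant is $0.04470$, which leaves a gap of 7.19 dB. Their gap is 2.30 dB at $r=14$ and tends to zero, at an unspecified rate, as $r\to\infty$.

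Peleg and Shamai [4] considered instead the volume of the set of admissible sample vectors. They found the constant $0.15$ numerically for signals of finite length, and the general bound was left as a conjecture. For constraints imposed in discrete time, Merhav and Shamai [5] give volume bounds, and Polyanskiy and Wu [6] show that the loss due to the peak constraint is exponentially small in $r$.

In Sec. II we follow the volume viewpoint of [4], but give the admissible waveforms a nonuniform density that can be integrated exactly. This yields a lower bound for all $r$ and all SNR (Proposition 1). In particular,

$$\eta\ge0.1596\,r\quad(r\le5.26),\qquad\qquad \eta\ge r\rho^2(1-\rho),\ \ \rho=\Big(1-\frac5r\Big)^{1/5}\quad(r>5). \tag{2}$$

We also prove $\bar\eta(r)\le0.224\,r$ (Proposition 2). In Sec. III we find the exact asymptotics of $1-\bar\eta(r)$ as $r\to\infty$ (Proposition 3). Sec. IV lists what remains open. All gaps are $10\log_{10}$ of a ratio of electrical powers.

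## II. Capacity Bounds for PAPR-BLGC

We normalize $W=1/2$ and $P=1$, and measure information in nats. Admissible waveforms are then entire functions of exponential type at most $\pi$, bounded by $\sqrt r$ on the real line. The noise samples at the integers are i.i.d. with variance $1/\mathrm{SNR}$. As in [1], [3], capacity is the supremum, over ensembles satisfying (1), of the mutual information rate between the input and output samples.

Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. For a random vector $\mathbf U$, write $I_{\sigma^2}(\mathbf U)=I(\mathbf U;\mathbf U+\sigma\mathbf Z)$, where $\mathbf Z$ is an independent standard Gaussian vector. If $\mathbf U,\mathbf R$ are jointly distributed and $\Gamma$ is a matrix of norm at most one, then

$$I_{\sigma^2+\epsilon}(\Gamma\mathbf U+\mathbf R)\le I_{\sigma^2}(\mathbf U)+I_\epsilon(\mathbf R). \tag{3}$$

Indeed, the output on the left can be simulated from the outputs of the two independent channels on the right.

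### A. Capacity Lower Bound

Let $\mathcal T_n$ be the space of real trigonometric polynomials $T(z)=\sum_{|k|\le n}T_kz^k$ on $|z|=1$, with measure $dT=dT_0\prod_{k\ge1}d^2T_k$. Put $d=2n+1$. For a random $x\in\mathcal T_n$, let $\mathcal N(x)=e^{2h/d}/(2\pi e)$, where $h$ is the differential entropy of $d$ equally spaced samples of $x$. The first lemma converts such polynomials into strictly bandlimited inputs.

*Lemma 1:* For each $n$ let $x_n\in\mathcal T_n$ have a density invariant under rotations of the circle, with $|x_n|\le1$ on the circle and $p_n=\mathbf E\,x_n(1)^2$. Then, at every SNR,

$$\eta(\mathrm{SNR},r)\ge\limsup_{n\to\infty}\ \mathcal N(x_n)\min\{r,1/p_n\}.$$

*Proof:* Let $A^2=\min\{r,1/p_n\}$, $N=2n+2\lceil\sqrt n\rceil$ and $\delta=\frac12-\frac nN$. Let $V_j(t)$, $j\in\mathbb Z$, be independent copies of $A\,x_n(e^{2\pi it/N})$. Let $\omega$ be the convolution of the indicator of $[0,N)$ with $\delta\operatorname{sinc}^2(\delta t)$, and set

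$$X(t)=\sum_j\omega(t-jN)V_j(t).$$

The spectrum of $X$ lies in $|f|\le n/N+\delta=1/2$. The weights $\omega(t-jN)$ are nonnegative and sum to one, so $X$ satisfies (1).

Let $\mathbf V$ be the sample sequence that equals $V_j$ on the $j$th block of length $N$. Since $\delta N\to\infty$, the average power of $\mathbf V-\mathbf X$ tends to zero as $n\to\infty$. Each block of $\mathbf V$ lies in a $d$-dimensional subspace, where its entropy power is $A^2\mathcal N(x_n)N/d$. By (3) and the entropy power inequality, the information rate of $X$ at noise variance $\sigma^2$ is at least

$$\frac d{2N}\ln\Big(1+\frac{A^2\mathcal N(x_n)}{\sigma^2+\epsilon}\Big)-o(1)$$

for each fixed $\epsilon>0$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

We now define the ensemble. By the Fejér–Riesz theorem, a strictly positive $T\in\mathcal T_n$ has the form

$$T(z)=M(T)\prod_{i=1}^n|1-\bar\zeta_iz|^2,\qquad|\zeta_i|<1,$$

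where $\ln M(T)$ is the mean of $\ln T$ on the circle. For $s\ge1$ put

$$\phi_s(T)=M(T)^s\prod_{i=1}^n\big(1-|\zeta_i|^{2s}\big),$$

and put $\phi_s(T)=0$ if $T$ is not strictly positive. This function is continuous and rotation invariant. Our ensemble is

$$x=2T-1,\qquad T\text{ with density }\ \frac{\phi_s(T)\,\phi_s(1-T)}{D_n(s)}, \tag{4}$$

where $D_n(s)$ is the normalizing constant. By construction $|x|\le1$ on the whole circle.

Let $P_k$ be the Legendre polynomials and $Q_k=P_{k+1}'$. The $Q_k$ are orthogonal on $[-1,1]$ for the weight $1-x^2$.

*Lemma 2:* Let $s\ge2$ be real and $a_j=2s+2j$. Then

$$D_n(s)=\frac{\pi^ns^{2n}\,\mathrm B(s+1,s+1)}{\prod_{j=0}^{n-1}(a_j+1)(a_j+2)(a_j+3)}. \tag{5}$$

If $s$ is an integer and $\beta\sim\mathrm{Beta}(s+1,s+1)$, then

$$\mathbf E\,Q_k(x(1))=\mathbf E\,Q_k(2\beta-1)\prod_{j=0}^{n-1}\prod_{i=0}^{k-1}\frac{a_j-i}{a_j+4+i}. \tag{6}$$

*Proof:* We write each of $T$ and $1-T$ as a sum of two squared moduli, and then remove one degree at a time. The degree-one factors are the classical ones from the theory of lossless filters [7]. Killip and Nenciu [8] evaluate Selberg's integral by a change of variables in a similar spirit.

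Below, $v=\sum_{k=0}^nv_kz^k$ is a vector polynomial and $dv$ is Lebesgue measure on its coefficients. We regard $\|v\|^2$ on the circle as an element of $\mathcal T_n$. The vectors $e,e_0,e_1,\dots$ are independent uniform unit vectors, and $\Pi_e$ is the orthogonal projection onto $\mathbb Ce$.

*Step 1: polynomials with values in $\mathbb C^2$.* Define

$$L_{\zeta,e}(z)=(1-\bar\zeta z)\Pi_e+(z-\zeta)(I-\Pi_e).$$

On the circle, $\|L_{\zeta,e}w\|^2=|1-\bar\zeta z|^2\|w\|^2$. Let $\Lambda_T$ be $\pi^{n+2}\phi_1(T)$ times the law of

$$\sqrt{M(T)}\,L_{\zeta_1,e_1}\cdots L_{\zeta_n,e_n}e_0,$$

with the $\zeta_i$ in uniformly random order, and let $\Lambda_T=0$ when $\phi_1(T)=0$. This measure is carried by $\{\|v\|^2=T\}$ and is weakly continuous in $T$. We claim that

$$dv=\int\Lambda_T(dv)\,dT. \tag{7}$$

For $n=0$ this is the polar coordinate formula. For $n\ge1$ consider the maps

$$(\zeta,\tilde T)\mapsto T=|1-\bar\zeta z|^2\tilde T,\qquad(\zeta,\mathbb Ce,w)\mapsto v=L_{\zeta,e}w,$$

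where $|\zeta|<1$, $0<\tilde T\in\mathcal T_{n-1}$ and $\deg w\le n-1$. Both are $n$-to-one almost everywhere. For the second map, $\zeta$ can be any of the $n$ zeros of $T=\|v\|^2$ in the disc. The equation $T(\zeta)=0$ says that $v(\zeta)\perp v(1/\bar\zeta)$, so $L_{\zeta,e}$ divides $v$ exactly when $\mathbb Ce=\mathbb Cv(\zeta)$.

To find the Jacobian of the first map, put $R=z^{n-1}\tilde T$, so that $z^nT=(z-\zeta)(1-\bar\zeta z)R$. Division with remainder shows that a map $(\zeta,F)\mapsto(z-\zeta)F$ has complex Jacobian $\pm F(\zeta)$. Treat $\zeta$ and $\bar\zeta$ as independent variables and apply this to each linear factor, reversing the coefficients for $1-\bar\zeta z$. The Jacobian is

$$(1-|\zeta|^2)\,|R(\zeta)|^2. \tag{8}$$

For the second map, unitary invariance lets us work at $\varepsilon=0$ in the frame $e=(1,\varepsilon)$, $e^\perp=(-\bar\varepsilon,1)$. There $d^2\varepsilon$ is $\pi$ times the uniform law of $\mathbb Ce$. Let $(f,g)$ be the components of $w$ in this frame and let $v=(F,G)$. Write $F^*=z^n\overline{F(1/\bar z)}$, and define $f^*,g^*$ likewise with $n-1$. To first order in $\varepsilon$,

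$$F^*=(z-\zeta)f^*-\varepsilon(1-\bar\zeta z)g^*,\qquad G=(z-\zeta)g+\varepsilon(1-\bar\zeta z)f.$$

At $\varepsilon=0$ the differential of $(f^*,g,\zeta,\varepsilon)\mapsto(F^*,G)$ is complex linear. Reducing modulo $z-\zeta$ gives its determinant $\pm(1-|\zeta|^2)(ff^*+gg^*)(\zeta)$. For $\tilde T=\|w\|^2$ we have $ff^*+gg^*=R$, so the real Jacobian is

$$(1-|\zeta|^2)^2\,|R(\zeta)|^2. \tag{9}$$

Divide (9) by (8) and use (7) in degree $n-1$. The measure on the fiber over $T$ is then the average, over $i$ and $e$, of the image of $\pi(1-|\zeta_i|^2)\Lambda_{\tilde T}$ under $L_{\zeta_i,e}$, where $\tilde T=T/|1-\bar\zeta_iz|^2$. This is $\Lambda_T$, which proves (7).

Given any vector, $L_{\zeta,e}(0)$ multiplies its squared norm by $U+(1-U)|\zeta|^2$, with $U$ uniform on $[0,1]$. The moment of order $s-1$ of this factor is $(1-|\zeta|^{2s})/(s(1-|\zeta|^2))$. Therefore

$$\int\|v(0)\|^{2s-2}\,\Lambda_T(dv)=\pi^{n+2}s^{-n}\phi_s(T). \tag{10}$$

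*Step 2: polynomials with values in $\mathbb C^4$.* Now let $v=(v',v'')$ have values in $\mathbb C^2\oplus\mathbb C^2$, and let the unit vectors lie in $\mathbb C^4$. By (7),

$$dv=\int\Omega_{n,S}(dv)\,dS,\qquad\Omega_{n,S}=\int\Lambda_T\otimes\Lambda_{S-T}\,dT.$$

The measure $\Omega_{n,S}$ is carried by $\{\|v\|^2=S\}$, and it is weakly continuous in $S$ by dominated convergence. Polar coordinates show that $\Omega_{0,1}$ is $\pi^4/6$ times the law of $e_0$.

Let $S\in\mathcal T_{n-1}$, and let $H\ge0$ be a continuous function of $v$ that vanishes when $v_0=0$. We claim that

$$\int H\,d\Omega_{n,S}=\frac{\pi^3}6\int\mathbf E\Big[H\big((\Pi_e+z(I-\Pi_e))w\big)\,|\langle w(0),e\rangle|^4\Big]\,\Omega_{n-1,S}(dw). \tag{11}$$

By monotone convergence we may assume that $H$ has compact support in $\{v_0\ne0\}$. The top coefficient of $\|v\|^2$ is $S_n=\langle v_n,v_0\rangle$. Under $H\,dv$ it has a continuous density, whose value at zero is the integral over $S\in\mathcal T_{n-1}$ of the left side of (11).

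We compute that value in a second way. Write $v_0=\alpha e$, so that $dv_0$ becomes $\frac{\pi^3}6|\alpha|^6d^2\alpha$ times the law of $e$. With $\gamma=\langle v_n,e\rangle$ we have $S_n=\gamma\bar\alpha$, and hence $d^2\gamma=|\alpha|^{-2}d^2S_n$. At $\gamma=0$, the remaining coordinates are the coefficients of

$$w=\Pi_ev+z^{-1}(I-\Pi_e)v.$$

This is an arbitrary polynomial of degree at most $n-1$, with $\langle w(0),e\rangle=\alpha$ and $\|w\|^2=\|v\|^2$. So the two sides of (11) have the same integral over $S$. We may multiply $H$ by any nonnegative continuous function of $\|v\|^2$, and both sides are continuous in $S$. Thus (11) holds for every $S$.

*Step 3: iteration.* For continuous $\psi\ge0$ take

$$H(v)=\|v'(0)\|^{2s-2}\,\|v''(0)\|^{2s-2}\,\psi(\|v'(1)\|^2),$$

and apply (11) $n$ times with $S=1$. The polynomial of degree $k$ in this recursion has value $e_0$ at $z=1$ and value $\Pi_{e_k}\cdots\Pi_{e_1}e_0$ at $z=0$. Put $b_k=|\langle e_k,e_{k-1}\rangle|^2$, and let $t_k$ be the squared norm of the first two coordinates of $e_k$. Step $k$ contributes the weight $(b_1\cdots b_k)^2$. Comparing with (10) gives

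$$\pi^{2n+4}s^{-2n}D_n(s)\,\mathbf E\,\psi(T(1))=\frac{\pi^{3n+4}}{6^{n+1}}\,\mathbf E\Big[\psi(t_0)\,\big(t_n(1-t_n)\big)^{s-1}\prod_{k=1}^nb_k^{a_{n-k}}\Big]. \tag{12}$$

Here $t_n\sim\mathrm{Beta}(2,2)$. Given $e_n$, the $b_k$ are independent $\mathrm{Beta}(1,3)$ variables, so $\mathbf E\,b_k^a=6/((a+1)(a+2)(a+3))$. Taking $\psi=1$ proves (5).

Under the normalized weight in (12), $t_n\sim\mathrm{Beta}(s+1,s+1)$ and $e_n,\dots,e_0$ is a Markov chain. A step $e\to\tilde e$ has density proportional to $|\langle\tilde e,e\rangle|^{2a}$, where $a$ runs through $a_0,\dots,a_{n-1}$. By symmetry take $e=(\sqrt t,0,\sqrt{1-t},0)$. For integer $a$, averaging this weight over the phases of the coordinates of $\tilde e$ gives

$$\sum_{j=0}^a\binom aj^2t^j(1-t)^{a-j}\,|\tilde e_1|^{2j}|\tilde e_3|^{2(a-j)}.$$

The squared moduli of the coordinates of a uniform unit vector are $\mathrm{Dirichlet}(1,1,1,1)$. So the step $t\to\tilde t$ draws $J\sim\mathrm{Bin}(a,t)$ and then $\tilde t\sim\mathrm{Beta}(J+2,a-J+2)$.

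This is the beta–binomial chain [9], which is reversible for $\mathrm{Beta}(2,2)$. It maps $t^k$ to a polynomial of degree at most $k$, in which $t^k$ has coefficient $\prod_{i<k}(a-i)/(a+4+i)$. Hence $Q_k(2t-1)$ is an eigenfunction with that eigenvalue, and (6) follows. ∎

We apply Lemma 1 to (4). Fix $\rho\in(0,1)$, put $\kappa=\rho/(1-\rho)$ and $s=\lceil\kappa n\rceil$, and let $n\to\infty$.

*1) Amplitude distribution.* We have $\beta\to1/2$ in probability and $\sum_j1/a_j\to\frac12\ln(1/\rho)$. Thus (6) gives

$$\mathbf E\,Q_k(x(1))\to Q_k(0)\,\rho^{k(k+3)/2}.$$

Since $Q_2(x)=\frac32(5x^2-1)$, the power satisfies

$$p_n\to(1-\rho^5)/5. \tag{13}$$

All moments converge, so $x(1)$ converges in law. The limit has the uniformly convergent density

$$(1-x^2)\sum_{k\ge0}\frac{2k+3}{2(k+1)(k+2)}\,Q_k(0)Q_k(x)\,\rho^{k(k+3)/2}.$$

We need $\ell_n=-\mathbf E\ln(1-x(1)^2)$. Use the equation $((1-x^2)^2Q_k')'=-k(k+3)(1-x^2)Q_k$ and integrate by parts twice. For even $k\ge2$ this gives

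$$-\int_{-1}^1(1-x^2)Q_k(x)\ln(1-x^2)\,dx=\frac8{k(k+3)}.$$

By Fatou's lemma and $Q_k(0)=(k+1)P_k(0)$,

$$\begin{aligned}\liminf_n\ell_n&\ge\frac53-2\ln2+\sum_{k=2,4,\dots}\frac{4(2k+3)P_k(0)}{k(k+2)(k+3)}\,\rho^{k(k+3)/2}\\&\ge\frac53-2\ln2-\frac7{20}\rho^5.\end{aligned} \tag{14}$$

The last step holds because the terms alternate in sign and decrease in modulus.

*2) Entropy.* For the $2n$ numbers $\zeta_i$ belonging to $T$ and $1-T$, put $\xi_i=-2s\ln|\zeta_i|$. Define

$$a(\xi)=\frac{\xi}{e^\xi-1},\qquad b(\xi)=-\ln(1-e^{-\xi}).$$

Rotation invariance gives $\mathbf E\ln\big(M(T)M(1-T)\big)=-\ell_n-2\ln2$. Hence

$$h(T)=\ln D_n+s(\ell_n+2\ln2)+\sum_i\mathbf E\,b(\xi_i).$$

The $s$-derivative of the integrand of $D_n$ is bounded, so we may differentiate under the integral:

$$sD_n'/D_n=-s(\ell_n+2\ln2)+\sum_i\mathbf E\,a(\xi_i). \tag{15}$$

Combining the two identities,

$$h(T)=\ln D_n-sD_n'/D_n+\sum_i\mathbf E\,[a(\xi_i)+b(\xi_i)]. \tag{16}$$

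Stirling's formula and Riemann sums applied to (5) give

$$sD_n'/D_n=n(2-2\kappa\ln2+3\kappa\ln\rho)+o(n),$$

$$\ln D_n-sD_n'/D_n=n\ln\frac{\pi e\,\rho^2(1-\rho)}{8n}+o(n). \tag{17}$$

By (14) and (15), the average of the $2n$ numbers $\mathbf E\,a(\xi_i)$ is therefore at least $y_\rho-o(1)$, where

$$y_\rho=1+\frac{\rho}{2(1-\rho)}\Big(3\ln\rho+\frac53-2\ln2-\frac7{20}\rho^5\Big)<1. \tag{18}$$

The function $a$ decreases from 1 to 0. Define $\Psi$ on $(-\infty,1)$ by

$$\Psi(a(\xi))=a(\xi)+b(\xi),\qquad\Psi(y)=0\ \text{ for }y\le0. \tag{19}$$

At $y=a(\xi)$ its derivative is $1+\big(\xi/(1-e^{-\xi})-1\big)^{-1}$, which is positive and increases with $y$. So $\Psi$ is nondecreasing and convex. By Jensen's inequality, the sum in (16) is at least $2n\Psi(y_\rho)-o(n)$.

The map from $T$ to the $d$ samples of $x$ has Jacobian $d^{d/2}2^{n+d}$, which adds $n\ln(16n)+o(n)$ to the entropy. With (16) and (17) we get

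$$\liminf_n\mathcal N(x)\ge\rho^2(1-\rho)\,e^{2\Psi(y_\rho)}.$$

Lemma 1 and (13) now give the main result.

*Proposition 1:* For every $r>0$, every $\mathrm{SNR}>0$ and every $\rho\in(0,1)$, the capacity of the PAPR-BLGC is at least $W\log_2(1+\eta_\rho(r)\,\mathrm{SNR})$, where

$$\eta_\rho(r)=\rho^2(1-\rho)\,e^{2\Psi(y_\rho)}\,\min\Big\{r,\ \frac5{1-\rho^5}\Big\},$$

and $y_\rho$ and $\Psi\ge0$ are given by (18) and (19).

### B. Parameter Optimization

For small $r$ take $\rho=0.55$. Then $5/(1-\rho^5)>5.26$ and $y_\rho>0.0645>a(4.19)$. It follows that $\Psi(y_\rho)\ge a(4.19)+b(4.19)>0.0797$, and so

$$\eta\ge0.136125\,e^{0.1594}\,r>0.1596\,r\qquad(r\le5.26).$$

In the peak-limited case the gain over [3] is $10\log_{10}(0.1596/0.04470)>5.5$ dB. The bound $0.15$ proposed in [4] follows as well.

For $r>5$ take $\rho=(1-5/r)^{1/5}$. Dropping $\Psi$ gives the second bound in (2), which can also be written as

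$$\eta\ge\frac5{\rho^{-2}+\rho^{-1}+1+\rho+\rho^2}.$$

The factor involving $\Psi$ still helps at $r=6$, where $y_\rho>a(6.44)$ gives $\eta\ge0.903$.

### C. Capacity Upper Bound

Let $K_N(u)\subset\mathbb R^N$ be the compact set of vectors $(X(1),\dots,X(N))$, where $X$ ranges over bandlimited waveforms with $|X|\le u$. Shannon's upper bound replaces $K_N(u)$ by a cube. To use the constraint between the samples, we must control the influence of the samples outside the window.

Such a waveform satisfies the classical interpolation formula

$$\frac{d}{dt}\,\frac{X(t)}{\sin\pi t}=-\frac1\pi\sum_{k\in\mathbb Z}\frac{(-1)^kX(k)}{(t-k)^2},$$

obtained by integrating $X(z)/((z-t)^2\sin\pi z)$ over large squares. Hence, for $1<t<N$,

$$X(t)=\sum_{k=1}^NX(k)\operatorname{sinc}(t-k)+c(t)\sin\pi t,\qquad|c'(t)|\le\frac u{\min\{t-1,N-t\}}. \tag{20}$$

The remainder $c(t)\sin\pi t$ is $O(u\log N)$, by the triangle inequality.

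Suppose $N=m^3L$ with integers $m\ge3$ and $L\ge2$. Divide the *central range* $[m^2L,N-m^2L]$ into intervals of length $mL$. On each of them $c$ varies by at most $2u/m$. Rounding its value at one half-integer in each interval gives the following covering property.

**(C)** On the central range, $c$ is within $\delta=3u/m$ of a member of a fixed family of at most $(O(m\log N))^{m^2}$ step functions.

*Lemma 3:* For all $N\ge1$ and $q\ge0$,

$$\big(2\pi e\,\bar\eta(r)\big)^{N/2}\le\int_{K_N(\sqrt r)}e^{q(N-\|y\|^2)/2}\,dy.$$

*Proof:* Put $f_\sigma(y)=\exp\big(-q\|y\|^2/2-\operatorname{dist}(y,K_N(\sqrt r))^2/\sigma\big)$. Take an observation window whose length $N'$ is a multiple of $N$, and index it by $1,\dots,N'$. For $\tau\in[0,1]$ let $\mathbf X_\tau=(X(k+\tau))_{k\le N'}$. Averaging over $\tau$ and using (1), we can choose $\tau$ with $\mathbf E\|\mathbf X_\tau\|^2\le N'+o(N')$.

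Bound the output entropy of each block of $N$ samples by its cross-entropy with $f_\sigma/\int f_\sigma$. This gives

$$\frac{I_{\sigma^2}(\mathbf X_\tau)}{N'}\le\frac q2(1+\sigma^2)+\sigma+\frac1N\ln\int f_\sigma-\frac12\ln(2\pi e\sigma^2)+o(1). \tag{21}$$

It remains to return to the phase $\tau=0$. Applying (20) to $X(\cdot+\tau)$ gives $\mathbf X_0=\Gamma\mathbf X_\tau+\mathbf R$. Here $\Gamma=[\operatorname{sinc}(i-k-\tau)]$ has norm at most one, and $R_i=O(\log N')$.

Split the indices into runs of length about $\sqrt{N'}$. On the $j$th run from the nearer end, $j\ge2$, the quantity $(-1)^iR_i$ varies by $O(1/j)$. Thus $\mathbf R$ is within distance $O(N'^{1/4}\log N')$ of a fixed subspace of dimension $O(\sqrt{N'})$. The Gaussian capacity bound, applied on this subspace and on its complement, gives $I_\epsilon(\mathbf R)=o(N')$.

By (3), the right side of (21) therefore bounds the information rate of $\mathbf X_0$ at noise variance $\sigma^2+\epsilon$. Take $\epsilon=\sigma^3$, let $N'\to\infty$, and then let $\sigma\to0$, using dominated convergence for $\int f_\sigma$. ∎

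For $N=1$ the lemma gives the high-SNR form of the discrete-time bound used in [3]:

$$\bar\eta(r)\le q^{-1}e^{q-1}\operatorname{erf}^2\big(\sqrt{qr/2}\big),\qquad q>0. \tag{22}$$

For small $r$ we can do better by also constraining every second midpoint.

*Proposition 2:* For every $r>0$, $\bar\eta(r)\le0.224\,r$.

*Proof:* We bound the volume of $K_N(1)$ for $N=2m^3$ and $m\to\infty$. Let $\alpha_j$ and $\beta_j$ be half the sum and half the difference of $X(2j-1)$ and $X(2j)$. This change of variables has Jacobian 2 per pair, and $|\alpha_j|\le1-|\beta_j|$.

Let $B$ be the symmetric matrix with zero diagonal and $B_{ij}=1/(16(i-j)^2-1)$ otherwise. Evaluate (20) at $t=2j-\frac12$ and use (C). We find that $K_N(1)$ is covered by $e^{o(N)}$ sets, on each of which

$$|\alpha_j-(B\alpha)_j+f_j(\beta)|\le\tfrac\pi4(1+\delta) \tag{23}$$

for all pairs $j$ in the central range. The $f_j$ are affine functions that depend on the set.

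The row sums of $B$ are at most $1-\pi/4$. The squared entries of a row sum to at most $\frac2{225}\sum_{k\ge1}k^{-4}<0.0097$. Since a principal submatrix $B_S$ has zero trace,

$$-\ln\det(I-B_S)\le\frac{\operatorname{tr}B_S^2}{2(1-\|B_S\|)}\le0.0062\,|S|.$$

Put $\lambda=0.7903$, which exceeds $\frac\pi4(1+\delta)e^{0.0062}$ for large $m$. Given $\beta$, let $S$ be the set of central $j$ with $1-|\beta_j|>\lambda$. Keep only (23) for $j\in S$, and only $|\alpha_j|\le1-|\beta_j|$ for $j\notin S$. These constraints confine $\alpha$ to a parallelepiped of volume at most $(2\lambda)^{|S|}\prod_{j\notin S}2(1-|\beta_j|)$. Integrating over $\beta$,

$$\operatorname{vol}K_N(1)\le e^{o(N)}\big[4\big(1-(1-\lambda)^2\big)\big]^{N/2}.$$

Lemma 3 with $q=0$ gives $\bar\eta(r)\le\frac{2r}{\pi e}(1-0.2097^2)<0.224\,r$. ∎

Table I collects the bounds, rounded outward. Its upper bounds for $r=4,5,6,8,14$ come from (22) with $q=0.525,\,0.75,\,0.86,\,0.95,\,1$.

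**Table I. Bounds on the pre-SNR factor**

| $r$ | $\le3$ | 4 | 5 | 6 | 8 | 14 |
|---|---|---|---|---|---|---|
| Lower bound (every SNR) | $0.1596\,r$ | 0.638 | 0.798 | 0.903 | 0.962 | 0.992 |
| Upper bound (high SNR) | $0.224\,r$ | 0.862 | 0.932 | 0.965 | 0.990 | 1 |
| Gap (dB) | 1.48 | 1.31 | 0.68 | 0.29 | 0.13 | 0.04 |

The high-SNR gap is below 1.48 dB for every $r$. For $r\le5.26$ the ratio of the bounds is at most $0.224/0.1596$, and for larger $r$ we have $0.839\le\eta\le1$.

*Remark:* A constant offset turns the peak-limited BLGC into the peak-limited bandlimited optical intensity channel. On the optical decibel scale used for that channel in [3], the gap in the first column is 0.74 dB.

## III. Capacity of PAPR-BLGC at High PAPR

It was shown in [3] that $\eta\to1$ as $r\to\infty$. We now determine the rate at high SNR. It is governed by

$$\nu(u)=e^{-u^2/2}/\sqrt3.$$

By Rice's formula, this is the mean number of exits from $[-u,u]$ per sample of the Gaussian process with covariance $\operatorname{sinc}t$. Decay exponents for the probability that a Gaussian process stays in a strip are studied in [10]. Here we need such an estimate for the set $K_N(u)$, in which the samples outside the window are chosen freely.

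We use two known results.

- *Gaussian correlation inequality* [11]: under a centered Gaussian measure, the probability of an intersection of symmetric convex sets is at least the product of their probabilities.
- *Two-sided extremes* [12, Sec. 11.1]: let $G$ be a centered stationary Gaussian process whose covariance is $1-\lambda_2t^2/2+o(t^2)$ at zero and $o(1/\log t)$ at infinity. If $u\to\infty$ and $T\pi^{-1}\sqrt{\lambda_2}\,e^{-u^2/2}\to1$, then $\Pr\{\sup_{[0,T]}|G|\le u\}\to e^{-1}$.

*Proposition 3:* As $r\to\infty$, both $\inf_{\mathrm{SNR}>0}\eta(\mathrm{SNR},r)$ and $\bar\eta(r)$ equal

$$1-\Big(\frac2{\sqrt3}+o(1)\Big)e^{-r/2}.$$

*Proof:* It suffices to bound the first quantity from below and the second from above.

*Lower bound.* Let $u^2=r-1/r$ and $\nu=\nu(u)$. Let $G\in\mathcal T_n$ have $d$ i.i.d. standard Gaussian samples, and view it as a process of period $d$. It is stationary, with unit variance and $\lambda_2\le\pi^2/3$.

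By Rice's formula, $|G|$ exceeds $u$ on a given interval of length $\nu^{-1/2}$ with probability at most

$$\Pr\{|G(0)|>u\}+\nu^{1/2}=(1+o(1))\,\nu^{1/2}.$$

Write $\Pr\{\sup|G|\le u\}=e^{-d\theta_n}$. Covering one period by such intervals and using the correlation inequality gives $\limsup_n\theta_n\le(1+o(1))\nu$.

Condition $G$ on $\sup|G|\le u$, and let $p$ be its conditional power. The conditional law is rotation invariant, and its entropy power is exactly $e^{p-1-2\theta_n}$. Entropy power is at most power, so $p-1-\ln p\le2\theta_n$. This implies $p\ge1-2\sqrt{\theta_n}$, and hence $u^2/p\le r$ for large $r$ and $n$. Lemma 1, applied to the conditioned $G/u$, gives at every SNR

$$\eta\ge\limsup_n\frac{e^{p-1-2\theta_n}}p\ge\limsup_ne^{-2\theta_n}\ge1-(2+o(1))\,\nu(\sqrt r).$$

*Upper bound.* Now let $u=\sqrt r$, $\nu=\nu(u)$, and

$$L=\lceil1/\nu\rceil,\qquad m=\lceil u^3\rceil,\qquad N=m^3L,\qquad\delta=3u/m.$$

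Let $g_k$, $k\in\mathbb Z$, be i.i.d. standard Gaussian, and put $\mathbf g=(g_1,\dots,g_N)$. Lemma 3 with $q=1$ reads

$$\bar\eta(r)\le\Pr\{\mathbf g\in K_N(u)\}^{2/N}. \tag{24}$$

For $D\subset\mathbb Z$ let $G_D(t)=\sum_{k\in D}g_k\operatorname{sinc}(t-k)$. Define blocks and inner intervals by

$$B_j=\{jL+1,\dots,(j+1)L\},\qquad I_j=[jL+\sqrt L,\ (j+1)L-\sqrt L].$$

Suppose $D$ is disjoint from $B_j$. On $I_j$ we have $|G_D|\le|H|$, where $H(t)=\sum_{k\in D}(-1)^kg_k/(t-k)$. If $t$ is at distance $\Delta$ from $\mathbb Z\setminus B_j$, then $\operatorname{Var}H(t)=O(\Delta^{-1})$ and $\operatorname{Var}H'(t)=O(\Delta^{-3})$. Integrating the derivative gives $\mathbf E\sup_{I_j}|H|=O(L^{-1/4})$. By Gaussian concentration there is an absolute constant $c_0>0$ such that, for large $u$,

$$\Pr\Big\{\sup_{I_j}|G_D|>\delta\Big\}\le\epsilon_u:=\exp(-c_0\delta^2\sqrt L). \tag{25}$$

Since $L$ is exponential in $u^2$, we have $\epsilon_u\le e^{-2m^3}$ for large $u$.

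The process $G_{\mathbb Z}$ has covariance $\operatorname{sinc}t$, so $\lambda_2=\pi^2/3$. Also $|I_j|\,\nu(u+3\delta)\to1$, because $u\delta\to0$. The theorem on two-sided extremes and (25) give

$$\Pr\Big\{\sup_{I_j}|G_{B_j}|\le u+2\delta\Big\}\le\Pr\Big\{\sup_{I_j}|G_{\mathbb Z}|\le u+3\delta\Big\}+\epsilon_u=e^{-1}+o(1). \tag{26}$$

There are $J=m^3-2m^2$ blocks in the central range. Outside an event of probability at most $J\epsilon_u$, the samples in $\{1,\dots,N\}\setminus B_j$ contribute at most $\delta$ on $I_j$, for every central $j$. If in addition $\mathbf g\in K_N(u)$, then by (20) and (C) one of $e^{o(m^3)}$ fixed step functions $\tilde c$ satisfies

$$\sup_{t\in I_j}|G_{B_j}(t)+\tilde c(t)\sin\pi t|\le u+2\delta\qquad\text{for all central }j.$$

For fixed $\tilde c$ these $J$ events are independent. The probability of each is an even log-concave function of the deterministic shift, so it is largest at zero shift (Anderson's inequality). By (26),

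$$\Pr\{\mathbf g\in K_N(u)\}\le J\epsilon_u+e^{o(m^3)}\big(e^{-1}+o(1)\big)^J=e^{-(1-o(1))\nu N}.$$

With (24), this gives $\bar\eta(r)\le1-(2-o(1))\nu$. ∎

*Remark:* A peak constraint on the Nyquist samples alone causes a high-SNR loss of order $r^{-1/2}e^{-r/2}$. By Proposition 3, the continuous-time loss is larger by a factor of order $\sqrt r$.

## IV. Conclusion

An exactly integrable ensemble of bounded waveforms gives an explicit capacity lower bound for the PAPR-BLGC at every PAPR and every SNR. At high SNR it is within 1.48 dB of capacity for all $r$, and the gap at $r=14$ falls from 2.30 dB to 0.04 dB. The high-SNR loss at large $r$ is determined together with its leading constant.

The peak-limited high-SNR constant lies between $0.1596$ and $0.224$, and its exact value remains open. At a fixed finite SNR, Proposition 3 bounds the large-$r$ loss only from above.
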